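\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\ev}[1]{\langle #1\rangle}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Generalised Regret\\ Synthesis Theorem for Linear Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the synthesis theorem of Didier and Zeilinger: in a finite horizon linear quadratic problem with known initial state and disturbance energy bound, the best generalised regret level of a causal linear controller is the value of a semi-definite program. The proof uses no duality theory. It maximises a quotient of two quadratic functions, observes that the maximiser is an interior point, and uses that a local minimum of a quadratic function is global. A similar quotient, combined with Gaussian rounding, also proves their suboptimality theorem for ellipsoidal pointwise-in-time bounds. For a positive definite disturbance weight with condition number $\kappa$, it improves the factor $\pi\kappa/2$ to $1+(\pi/2-1)\kappa$. Finally, a scalar example illustrates the construction and shows that one step in the original proof of the latter theorem needs to be replaced.
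\end{abstract}

\noindent\textit{Keywords:} Regret optimal control, Controller synthesis, Semi-definite programming, S-lemma

\section{INTRODUCTION}
Regret optimal control measures a causal controller against the best input sequence in hindsight. Dynamic regret compares the two costs by their difference, see \citet{goel2021regret}, and the competitive ratio by their quotient, see \citet{goel2021competitive}. Generalised dynamic regret covers both by asking that the excess cost be at most a multiple of a weighted energy of the initial state and the disturbance.

Building on \citet{didier2022system} and \citet{martin2022}, \citet{didier2022gen} showed that the smallest such multiple can be computed by a semi-definite program (SDP). This is their main result, Theorem~1. Its difficulty lies in one implication: if a possibly non-convex quadratic function $f$ is non-negative on the ball $\{g\geq0\}$, where $g(\bw)=\omega-\|\bw\|^2$ and $\omega>0$, then $f\geq\lambda g$ on the whole space for some $\lambda\geq0$. The original proof cites this implication, a case of the S-lemma, in the form of strong duality for quadratic programs with one constraint \citep[Appendix~B]{boyd2004}. The aim here is a proof in which this step is carried out, and takes one paragraph.

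\textit{Related work.} The survey of \citet{polik2007} presents three routes to the S-lemma. \citet{yakubovich1971} applies a separation theorem to the joint range of two quadratic forms, which is convex by \citet{dines1941}. \citet{bental2001} and \citet{sturm2003} combine semi-definite duality with a reduction to rank one. The third route rests on a lemma of \citet{yuan1990}. A proof by dual cones is given in \citet{hauser2013}, and recent treatments through hidden convexity in \citet{huy2026} and \citet{chancelier2026}.

The two shortest earlier arguments known to us are more direct. In trust-region theory, see \citet{gay1981} and \citet{sorensen1982}, one minimises $f$ over the ball. Interior and boundary minimisers are treated separately, and the latter require the multiplier rule, the sign of the multiplier, and an argument along chords of the sphere to show that the Lagrangian is convex. The theorem of \citet{krein1969}, see also \citet{zerbo2022}, is the closest to our approach, since it identifies the extreme multipliers as extreme values of $f/g$. Its classical proof compares this quotient at two points where $g$ has opposite signs, through the zeros of $g$ on a line. Extremising a quotient to obtain a multiplier also appears in \citet{debreu1952}, for linear constraints, and the passage from a quotient to a difference is the basic step in \citet{dinkelbach1967}. The choice of multiplier below is therefore classical.

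For pointwise bounds, the rounding we use is that of \citet{goemans1995}, \citet{nesterov1998} and \citet{ye1999}. We analyse it by the method of \citet{rietz1974}, as in \citet{alon2006}. The quotient in that part is a form of the potential function of \citet{karmarkar1984}.

\textit{Contribution.} Our simplification lies in how the multiplier is verified. We maximise $g/(f+\varepsilon)$ over the ball. This quotient vanishes on the sphere, so the maximiser is interior, and a neighbourhood of this one point already determines the sign of the Lagrangian everywhere. No separation theorem, rank reduction, multiplier rule, boundary case or comparison with exterior points is needed. We do not know of this argument in print, although an argument this short may be folklore. We prove the theorem in its original setting of causal linear controllers, including the case $\omega=0$, which the statement allows but in which Slater's condition fails. We then adapt the idea to prove Theorem~2 of \citet{didier2022gen}, on ellipsoidal pointwise bounds, with a constant that is strictly better whenever the weight is not a multiple of the identity.

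\section{PROBLEM FORMULATION}\label{sec:problem}
Over a horizon $T\geq1$, consider the known linear time-varying system
\begin{equation}\label{eq:dyn}
x_{k+1}=A_kx_k+B_ku_k+E_kw_k,
\end{equation}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $w_k\in\mathbb{R}^p$ and each $E_k$ has full row rank. We stack the signals into column vectors $\bx=(x_0,\dots,x_T)$, $\bu=(u_0,\dots,u_T)$, $\bw=(w_0,\dots,w_{T-1})$ and $\bd=(x_0,\bw)$.

\begin{assumption}\label{ass:energy}
The initial state $x_0$ is given, and $\bw$ belongs to the ball $\ell_2^\omega=\{\bw\in\mathbb{R}^{pT}\mid\|\bw\|^2\leq\omega\}$ for a given $\omega\geq0$.
\end{assumption}

The cost is $J(\bd,\bu)=\bx^\top\mathcal{Q}\bx+\bu^\top\mathcal{R}\bu$, where $\mathcal{Q}=\blkdiag(Q_0,\dots,Q_T)\succeq0$ and $\mathcal{R}=\blkdiag(R_0,\dots,R_T)\succ0$. It is a quadratic form in $(\bd,\bu)$ which is strictly convex in $\bu$. Hence the optimal non-causal input $\tilde{\bu}^*(\bd)$ is linear in $\bd$, and its cost is $J^*(\bd)=\bd^\top\mathcal{O}\bd$ for a symmetric matrix $\mathcal{O}$.

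Fix a weight $\mathcal{W}_w\succ0$. We call a level $\mu\in\mathbb{R}$ \emph{valid} for a controller on a set $\mathbb{D}$ of disturbances if
\begin{equation}\label{eq:valid}
J(\bd,\bu)-J^*(\bd)\leq\mu\,\bd^\top\mathcal{W}_w\bd\qquad\forall\,\bw\in\mathbb{D}.
\end{equation}
The optimal generalised dynamic regret level $\mu^*$ is the infimum of the levels valid on $\ell_2^\omega$. As in problem (15) of \citet{didier2022gen}, it is taken over causal linear controllers, for which $u_k$ is a linear function of $x_0,w_0,\dots,w_{k-1}$.

Section~\ref{sec:main} proves that $\mu^*$ is the value of an SDP. Section~\ref{sec:structured}, which is not needed for that result, treats pointwise bounds and constraints.

\section{GENERALISED REGRET SYNTHESIS VIA AN INTERIOR MAXIMISER}\label{sec:main}
We first recall how controllers are described by their system responses. We then read the matrix inequality of the SDP as an inequality between quadratic functions and prove the theorem.

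\subsection{System Level Parametrisation}
The following parametrisation is standard, see \citet{anderson2019}. Let $\mathcal{Z}$ be the block downshift, $\mathcal{I}$ the identity, $\mathcal{A}=\blkdiag(A_0,\dots,A_T)$, $\mathcal{B}=\blkdiag(B_0,\dots,B_T)$ and $\mathcal{E}=\blkdiag(\mathcal{I},E_0,\dots,E_{T-1})$. Then \eqref{eq:dyn} reads $\bx=\mathcal{ZA}\bx+\mathcal{ZB}\bu+\mathcal{E}\bd$. Causal linear controllers therefore correspond to the responses $\bx=\Phi_x\bd$, $\bu=\Phi_u\bd$ in the affine set
\begin{equation}\label{eq:slp}
\mathcal{F}=\left\{\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}\;\middle|\;\Phi_x,\Phi_u\text{ block lower triangular},\ \begin{bmatrix}\mathcal{I}-\mathcal{ZA}&-\mathcal{ZB}\end{bmatrix}\Phi=\mathcal{E}\right\}.
\end{equation}
Every state feedback $\bu=\mathcal{K}\bx$ with $\mathcal{K}$ block lower triangular has its response in $\mathcal{F}$. Conversely, if $\Phi\in\mathcal{F}$, then $\Phi_x$ has the same diagonal blocks as $\mathcal{E}$, so it is invertible when $p=n$. In that case $\mathcal{K}=\Phi_u\Phi_x^{-1}$ is block lower triangular and satisfies $(\mathcal{I}-\mathcal{Z}(\mathcal{A}+\mathcal{BK}))\Phi_x=\mathcal{E}$, so its response is $\Phi$.

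\begin{remark}\label{rem:wide}
For $p>n$ the matrix $\Phi_x$ is not square, and $\Phi\in\mathcal{F}$ is implemented as $\bu=\Phi_u\bd$. To optimise over state feedback alone, add to \eqref{eq:slp} the linear constraint $\Phi=\Phi\mathcal{E}^\dagger\mathcal{E}$, which every state feedback satisfies. Then $\Psi=\Phi\mathcal{E}^\dagger$ satisfies \eqref{eq:slp} with $\mathcal{I}$ in place of $\mathcal{E}$, and $\mathcal{K}=\Psi_u\Psi_x^{-1}$ has the response $\Psi\mathcal{E}=\Phi$. All proofs below apply to either choice of $\mathcal{F}$.
\end{remark}

\subsection{Exactness of the Semi-Definite Program}
With $\mathcal{C}=\blkdiag(\mathcal{Q},\mathcal{R})$ and $x_0$ fixed, define the quadratic functions
\[
r(\bw)=\bd^\top(\Phi^\top\mathcal{C}\Phi-\mathcal{O})\bd,\qquad q(\bw)=\bd^\top\mathcal{W}_w\bd .
\]
Thus \eqref{eq:valid} says that $r\leq\mu q$ on $\mathbb{D}$, and $r\geq0$ everywhere by the definition of $J^*$. Partition
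\[
\Phi=\begin{bmatrix}\Phi_0&\Phi_w\end{bmatrix},\qquad
\mathcal{O}=\begin{bmatrix}\mathcal{O}_1&\mathcal{O}_2^\top\\ \mathcal{O}_2&\mathcal{O}_3\end{bmatrix},\qquad
\mathcal{W}_w=\begin{bmatrix}\mathcal{W}_1&\mathcal{W}_2^\top\\ \mathcal{W}_2&\mathcal{W}_3\end{bmatrix}
\]
according to $\bd=(x_0,\bw)$. For a scalar $s$ and a symmetric matrix $S$, let
\[
\mathcal{L}(\mu,\Phi;s,S)=\begin{bmatrix}
x_0^\top(\mathcal{O}_1+\mu\mathcal{W}_1)x_0-s&x_0^\top(\mathcal{O}_2+\mu\mathcal{W}_2)^\top&x_0^\top\Phi_0^\top\mathcal{C}^{\frac12}\\
(\mathcal{O}_2+\mu\mathcal{W}_2)x_0&S+\mathcal{O}_3+\mu\mathcal{W}_3&\Phi_w^\top\mathcal{C}^{\frac12}\\
\mathcal{C}^{\frac12}\Phi_0x_0&\mathcal{C}^{\frac12}\Phi_w&\mathcal{I}
\end{bmatrix}.
\]
At the vector $(1,\bw,y)$, the quadratic form of this matrix equals
\[
\mu q(\bw)-r(\bw)-(s-\bw^\top S\bw)+\|y+\mathcal{C}^{\frac12}\Phi\bd\|^2 .
\]
By scaling and continuity, semi-definiteness can be tested on vectors with first entry $1$. Minimising over $y$ gives
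\begin{equation}\label{eq:lmi}
\mathcal{L}(\mu,\Phi;s,S)\succeq0\quad\Longleftrightarrow\quad\mu q(\bw)-r(\bw)\geq s-\bw^\top S\bw\quad\forall\,\bw\in\mathbb{R}^{pT}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{didier2022gen}}]\label{thm:main}
Under Assumption~\ref{ass:energy}, the optimal level over causal linear controllers is
\begin{equation}\label{eq:sdp}
\mu^*=\inf\{\mu\mid\lambda\geq0,\ \Phi\in\mathcal{F},\ \mathcal{L}(\mu,\Phi;\lambda\omega,\lambda\mathcal{I})\succeq0\}.
\end{equation}
The response $\Phi^*$ of any minimiser is that of an optimal controller, given by $\mathcal{K}^*=\Phi_u^*\Phi_x^{*-1}$ if $p=n$ and by Remark~\ref{rem:wide} otherwise.
\end{theorem}

\begin{proof}
For a pair $(\mu,\Phi)$, put $f=\mu q-r$ and $g(\bw)=\omega-\|\bw\|^2$. The level $\mu$ is valid when $f\geq0$ on the ball $\{g\geq0\}$. By \eqref{eq:lmi}, the matrix inequality in \eqref{eq:sdp} says that $f\geq\lambda g$ everywhere. Every feasible point of the SDP therefore gives a valid level for its response.

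Conversely, let $\omega>0$ and $f\geq0$ on the ball. For $\varepsilon>0$, let $\bv$ maximise the continuous function $g/(f+\varepsilon)$ over the ball. The maximum is positive because $g(0)>0$. Call it $1/\lambda_\varepsilon$. Then $g(\bv)>0$, so $\bv$ is an interior point, and the quadratic function
\[
h=f+\varepsilon-\lambda_\varepsilon g
\]
is non-negative on the ball and zero at $\bv$. Hence its gradient also vanishes at $\bv$, and
\[
h(\bv+t\mathbf{d})=t^2h(\bv+\mathbf{d})\qquad\forall\,t\in\mathbb{R},\ \mathbf{d}\in\mathbb{R}^{pT}.
\]
The left-hand side is non-negative for small $t\neq0$, so $h\geq0$ everywhere. As $\varepsilon\downarrow0$ the maximum $1/\lambda_\varepsilon$ increases, so $\lambda_\varepsilon$ decreases to some $\lambda\geq0$, and $f\geq\lambda g$ everywhere. The two problems thus have the same feasible pairs $(\mu,\Phi)$, which proves the theorem for $\omega>0$.

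In the degenerate case $\omega=0$, any homogeneous quadratic $f$ satisfies $f\geq\lambda g$ for large $\lambda$. If $x_0=0$, every $f$ is homogeneous and both sides of \eqref{eq:sdp} are $-\infty$. If $x_0\neq0$, then $q(0)>0$ and valid levels are non-negative. The open-loop controller $\bu=\tilde{\bu}^*(x_0,0)$ has $r(0)=0$, and since $r\geq0$, its $r$ is homogeneous. So $\mu=0$ is feasible and both sides are $0$.
\end{proof}

\begin{remark}
The brevity of the argument does not depend on the constraint set being a ball. Let $f$ and $g$ be any quadratic forms on $\mathbb{R}^N$, with $g$ positive somewhere and $f\geq0$ on $\{g\geq0\}$. Replace $\varepsilon$ by $\varepsilon\|z\|^2$ and maximise over the unit vectors $z$ with $g(z)\geq0$. The same paragraph then proves the homogeneous S-lemma.
\end{remark}

\section{POINTWISE BOUNDS AND CONSTRAINTS}\label{sec:structured}
With one constraint per time step, multipliers need no longer exist at every valid level. We show that they do exist once the level is enlarged by a factor depending only on the weight. We then note that the results persist under constraints on the system.

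\subsection{Pointwise bounded disturbances}
\begin{assumption}\label{ass:pwb}
The initial state $x_0$ is given and, for a given $P\succ0$, each $w_k$ belongs to $\mathbb{W}=\{w\in\mathbb{R}^p\mid w^\top Pw\leq1\}$.
\end{assumption}

Let $\bar\mu^*_{\mathrm{PWB}}$ be the infimum of the levels valid on $\mathbb{W}^T$ over $\Phi\in\mathcal{F}$. The SDP proposed for this problem by \citet{didier2022gen} is
\begin{equation}\label{eq:sdppwb}
\bar\mu^*=\inf\Big\{\mu\;\Big|\;\lambda_k\geq0,\ \Phi\in\mathcal{F},\ \mathcal{L}\Big(\mu,\Phi;\sum_{k=0}^{T-1}\lambda_k,\blkdiag(\lambda_0P,\dots,\lambda_{T-1}P)\Big)\succeq0\Big\}.
\end{equation}
Put $g_k(\bw)=1-w_k^\top Pw_k$. By \eqref{eq:lmi}, the matrix inequality in \eqref{eq:sdppwb} is equivalent to
\begin{equation}\label{eq:cert}
\mu q-r\geq\sum_{k=0}^{T-1}\lambda_kg_k\quad\text{on }\mathbb{R}^{pT}.
\end{equation}

\begin{proposition}\label{prop:upper}
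Under Assumption~\ref{ass:pwb} and with $\omega=T/\sigma_{\min}(P)$, we have $\bar\mu^*_{\mathrm{PWB}}\leq\bar\mu^*\leq\mu^*$.
\end{proposition}
\begin{proof}
We argue as in the original. The right-hand side of \eqref{eq:cert} is non-negative on $\mathbb{W}^T$, which gives the first inequality. Since $g\geq\sum_kg_k/\sigma_{\min}(P)$, a feasible point of \eqref{eq:sdp} satisfies \eqref{eq:cert} with $\lambda_k=\lambda/\sigma_{\min}(P)$, which gives the second.
\end{proof}

For the lower bound, set
\[
\kappa=\frac{\sigma_{\max}(\mathcal{W}_w)}{\sigma_{\min}(\mathcal{W}_w)},\qquad c=1+\Big(\frac\pi2-1\Big)\kappa\leq\frac\pi2\kappa .
\]
Write a quadratic function as $h(\bw)=z^\top Hz$, with $z=(1,\bw)$ and $H$ symmetric and indexed from $0$. Extend it linearly to symmetric matrices by $h\ev{X}=\tr(HX)$. Then $h\ev{zz^\top}=h(\bw)$. If $h\geq0$ everywhere, then $H\succeq0$, so $h\ev{X}\geq0$ for all $X\succeq0$. The set
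\[
\mathcal{X}=\{X\succeq0\mid X_{00}=1,\ g_k\ev{X}\geq0\ \ \forall k\}
\]
is compact, because $P\succ0$ bounds the trace of its elements.

\begin{lemma}\label{lem:round}
If $\mu$ is valid for $\Phi\in\mathcal{F}$ on $\mathbb{W}^T$, then $r\ev{X}\leq c\mu\,q\ev{X}$ for all $X\in\mathcal{X}$.
\end{lemma}
\begin{proof}
We have $\mu\geq0$, since $r\geq0$ and $q$ is positive somewhere on $\mathbb{W}^T$. After an orthogonal change of coordinates in each $w_k$, the matrix $P$ is diagonal. The extensions of the $g_k$ and of $e(\bw)=\|\bd\|^2$ then depend only on the diagonal of their argument.

Draw $\xi\sim\mathcal{N}(0,X)$ and set $\eta_j=\sqrt{X_{jj}}\,\sign(\xi_j)$. Almost surely $\eta\eta^\top$ has the same diagonal as $X$, so $\eta=\pm(1,\bw)$ with $\bw\in\mathbb{W}^T$. Consequently $Y=\mathbb{E}[\eta\eta^\top]$ satisfies $r\ev{Y}\leq\mu q\ev{Y}$.

Let $a=\sqrt{2/\pi}$. If $X_{jj}>0$, then $\xi_l-(X_{jl}/X_{jj})\xi_j$ is centred and independent of $\xi_j$, and $\mathbb{E}|\xi_j|=a\sqrt{X_{jj}}$. Hence $\mathbb{E}[\eta_j\xi_l]=aX_{jl}$. If $X_{jj}=0$, both sides of this identity vanish. It follows that
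\[
D:=Y-a^2X=\mathbb{E}\big[(\eta-a\xi)(\eta-a\xi)^\top\big]\succeq0 .
\]
The diagonal of $D$ is $1-a^2$ times that of $X$, so
\[
q\ev{D}\leq\sigma_{\max}(\mathcal{W}_w)\,e\ev{D}=\sigma_{\max}(\mathcal{W}_w)(1-a^2)\,e\ev{X}\leq\kappa(1-a^2)\,q\ev{X}.
\]
Since $r\ev{D}\geq0$, we obtain
\[
a^2r\ev{X}\leq r\ev{Y}\leq\mu\,q\ev{Y}\leq\mu\big(a^2+\kappa(1-a^2)\big)q\ev{X}=a^2c\mu\,q\ev{X}.\qedhere
\]
\end{proof}

The multipliers again come from a quotient that vanishes whenever one of the disturbance constraints is active.

\begin{proposition}\label{prop:lower}
If $\mu$ is valid for $\Phi\in\mathcal{F}$ on $\mathbb{W}^T$, then $(c\mu,\Phi)$ is feasible in \eqref{eq:sdppwb} for some $\lambda_k\geq0$.
\end{proposition}
\begin{proof}
Let $f_\varepsilon=c\mu q-r+\varepsilon$ with $\varepsilon>0$. By Lemma~\ref{lem:round}, $f_\varepsilon\ev{X}\geq\varepsilon$ on $\mathcal{X}$. Let $X$ maximise the continuous function
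\[
\psi(X)=\prod_{k=0}^{T-1}\frac{g_k\ev{X}}{f_\varepsilon\ev{X}}
\]
over $\mathcal{X}$. As $\psi$ is positive at $\operatorname{diag}(1,0,\dots,0)$, all $g_k\ev{X}$ are positive. For any $z=(1,\bw)$, the matrix $X_t=(1-t)X+tzz^\top$ therefore lies in $\mathcal{X}$ for small $t\geq0$, and
\[
0\geq\frac{d}{dt}\log\psi(X_t)\Big|_{t=0}=\sum_{k=0}^{T-1}\frac{g_k(\bw)}{g_k\ev{X}}-T\,\frac{f_\varepsilon(\bw)}{f_\varepsilon\ev{X}} .
\]
Thus $f_\varepsilon\geq\sum_k\lambda_{k,\varepsilon}g_k$ everywhere, with $\lambda_{k,\varepsilon}=f_\varepsilon\ev{X}/(Tg_k\ev{X})>0$. At $\bw=0$ this gives $\sum_k\lambda_{k,\varepsilon}\leq f_\varepsilon(0)$, so the multipliers converge along some sequence $\varepsilon\downarrow0$. Their limits satisfy \eqref{eq:cert} at the level $c\mu$.
\end{proof}

The two propositions yield Theorem~2 of \citet{didier2022gen}, with one additional inequality.

\begin{theorem}\label{thm:pwb}
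Under Assumption~\ref{ass:pwb}, with $\mathcal{W}_w\succ0$ and $\omega=T/\sigma_{\min}(P)$,
\[
\frac{2}{\pi\kappa}\,\bar\mu^*\;\leq\;\frac{\bar\mu^*}{1+(\frac\pi2-1)\kappa}\;\leq\;\bar\mu^*_{\mathrm{PWB}}\;\leq\;\bar\mu^*\;\leq\;\mu^* .
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} gives the last two inequalities. Taking the infimum over valid pairs in Proposition~\ref{prop:lower} gives the second. The first holds because $\bar\mu^*\geq0$ and $\kappa\geq1$.
\end{proof}

\subsection{State and input constraints}
For $\omega>0$, none of the proofs changes the response $\Phi$. Both theorems therefore remain true when $\mathcal{F}$ is replaced throughout by a non-empty subset, such as the responses that robustly satisfy given state and input constraints. If the benchmark $\mathcal{O}$ is also replaced by another symmetric matrix, Theorem~\ref{thm:main} for $\omega>0$ and Proposition~\ref{prop:upper} are unaffected. The proof of the lower bound uses $r\geq0$ on $\mathbb{R}^{pT}$, which would then have to be checked.

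\section{EXAMPLE}
Take $n=m=p=1$, $T=2$, $A_k=0$, $B_k=E_k=R_k=1$, $Q_0=Q_1=1$ and $Q_2=\frac12$. Let $x_0=0$, $\mathcal{W}_w=\mathcal{I}$, $P=1$ and $\omega=2$. Then $J^*=\frac12w_0^2+\frac13w_1^2$, and the controller $\bu=0$ has regret
\[
r(\bw)=\tfrac12w_0^2+\tfrac16w_1^2 .
\]
For $\mu=\frac12$ we get $f=\frac13w_1^2$. The quotient $g/(f+\varepsilon)$ is largest at $\bv=0$, so $\lambda_\varepsilon=\varepsilon/2$ and $\lambda=0$. Every causal linear controller has $u_0=0$, and hence regret at least $\frac12$ at $\bw=(1,0)$. So $\bu=0$ is optimal and $\bar\mu^*_{\mathrm{PWB}}=\bar\mu^*=\mu^*=\frac12$.

The example also shows why Section~\ref{sec:structured} departs from the proof of Proposition~2 in \citet{didier2022gen}. That proof maximises $r$ over $\mathbb{W}^T$ for an optimal response, normalises by $\|\bd^*\|^2$ at a maximiser, and asserts that the resulting dual value $d^*$ makes $d^*/\sigma_{\min}(\mathcal{W}_w)$ feasible in \eqref{eq:sdppwb}. Here the maximum is $\frac23$, attained at $\bw=(\pm1,\pm1)$, and the multipliers $\frac12$ and $\frac16$ show that there is no duality gap. Thus $d^*=\frac13<\bar\mu^*$, and that step fails. The statement of their proposition is nevertheless correct, by Theorem~\ref{thm:pwb}.

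\section{CONCLUSION}
The exactness of the generalised regret SDP over causal linear controllers rests on two elementary facts: a continuous function attains its maximum on a closed ball, and a local minimum of a quadratic function is global. For ellipsoidal pointwise bounds and a positive definite weight, a product of the same quotients together with Gaussian rounding shows that the corresponding SDP is within a factor $1+(\pi/2-1)\kappa$ of the optimal level. We have not determined whether this dependence on $\kappa$ is best possible.

\end{document}
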